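\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mH}{\mathbb H}
\newcommand{\mU}{\mathbb U}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\renewcommand{\Re}{\operatorname{Re}}

\title[A threshold for the pointwise turnpike property]{A sharp spectral threshold for pointwise turnpike estimates on the control of conservative systems with finitely many inputs}
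\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For linear quadratic problems with an admissible, possibly unbounded, control operator, Nguyen and Tr\'elat proved an exponential turnpike estimate that is pointwise in time for the state but only $L^2$ in time for the control. We study whether the latter becomes pointwise for initial states in the domain of the generator. For an exactly controllable system with skew-adjoint generator and finitely many inputs, this is so for all coercive costs if and only if the eigenfrequencies satisfy $\sum_n(1+|\omega_n|)^{-1}<\infty$. The negative half holds for every null-controllable system with finitely many inputs whose adjoint generator has, in a vertical strip, eigenvalues with separated frequencies and non-summable reciprocals: for a generic cost and a dense set of horizons, the optimal control from rest is unbounded on every time interval. For all null-controllable systems, coercive costs and initial states in the domain of the generator, the estimate holds in $L^p$, $p<\infty$, with a constant $O(p)$. An explicit example attains this order.
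\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting and main results}

Let $\mH$ and $\mU$ be Hilbert spaces, both real or both complex. Real spaces are complexified whenever eigenvectors or complex exponentials appear, and scalar products are linear in the first variable. Let $A$ generate a strongly continuous semigroup on $\mH$. Let $B\in\cL(\mU,\cD(A^*)')$ be admissible (see \cite{TW09}), so that
$$
(Lu)(t)=\int_0^te^{(t-s)A}Bu(s)\,ds
$$
defines a bounded map from $L^2((0,T);\mU)$ to $C([0,T];\mH)$ for every $T>0$. Given $C\in\cL(\mH)$ and $x_0,z\in\mH$, we denote by $u_T$ the unique minimizer of
\be\label{OCP}
\int_0^T\big(\|Cx(t)-z\|_\mH^2+\|u(t)\|_\mU^2\big)\,dt,\qquad x'=Ax+Bu,\quad x(0)=x_0.
\ee
The optimal state is $x_T$, and the adjoint state $y_T$ solves $y_T'=-A^*y_T-C^*(Cx_T-z)$ with $y_T(T)=0$. They depend on $(C,z)$ only through
$$
Q=C^*C,\qquad q=C^*z.
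$$
We use two assumptions.
\begin{enumerate}[label=$\bf(H_\arabic*)$]
\item\label{H1} The system is null-controllable: there exist $T_0\ge1$ and $c>0$ such that
$$
\int_0^{T_0}\|B^*e^{tA^*}\xi\|_\mU^2\,dt\ge c\|e^{T_0A^*}\xi\|_\mH^2\qquad\forall\xi\in\cD(A^*).
$$
\item\label{H2} The cost is coercive: $Q\ge\delta\,\id$ for some $\delta>0$.
\end{enumerate}
These are equivalent to the hypotheses of \cite[Theorem 1.1]{NT25}, since they imply the observability of $(A,C)$ and the two kernel conditions required there. By \cite[Proposition 1.1]{NT25}, the integrand of \eqref{OCP} has a unique minimizer $(\bar x,\bar u)$ among steady states, with a unique multiplier $\bar y\in\cD(A^*)$:
\be\label{steady}
A\bar x+B\bar u=0,\qquad A^*\bar y+Q\bar x=q,\qquad\bar u=-B^*\bar y.
\ee
Set
$$
E_T(t)=e^{-\lambda t}+e^{-\lambda(T-t)}.
$$
Nguyen and Tr\'elat \cite{NT25} proved that $x_T(t)-\bar x$ and $y_T(t)-\bar y$ are $O(E_T(t))$ for some $\lambda>0$. For $u_T-\bar u$ they obtained this bound in $L^2((t,T-t);\mU)$, and noted that it holds pointwise when $B$ is bounded \cite[Remark 1.4]{NT25}.

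A rough initial state easily produces an unbounded control (see Remark \ref{rem-rough}). The question is therefore whether the pointwise estimate holds for regular data, for instance for a system starting from rest. For conservative systems with finitely many inputs, the answer is given by a condition of M\"untz type.

\begin{theorem}\label{thm-main}
Assume \ref{H1}, that $A$ is skew-adjoint, and that $\dim\mU<\infty$. Then $A$ has an orthonormal basis of eigenvectors. Let $i\omega_n$ be its eigenvalues, repeated according to multiplicity.
\begin{enumerate}[label=\rm(\roman*)]
\item Suppose that $\sum_n(1+|\omega_n|)^{-1}<\infty$. For every $C$ satisfying \ref{H2}, there exist $c,\lambda>0$ such that, for all $T\ge T_0+2$, $x_0\in\cD(A)$ and $z\in\mH$, the control $u_T$ is continuous and
\be\label{pointwise}
\|u_T(t)-\bar u\|_\mU\le c\big(\|x_0\|_{\cD(A)}+\|z\|_\mH\big)E_T(t)\qquad\forall t\in[0,T].
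\ee
\item Suppose that $\sum_n(1+|\omega_n|)^{-1}=\infty$, and let $x_0=0$. There exist a self-adjoint $C$, commuting with $e^{tA}$ and arbitrarily close to $\id$ in norm, and a target $z\in\cD(A^\infty)$ with the following property. For every $T$ in a dense subset of $(0,\infty)$, the control $u_T$ is essentially unbounded on every open subinterval of $(0,T)$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Consider the usual boundary control systems on an interval, in their spaces of exact controllability \cite{TW09}. The Schr\"odinger and Euler--Bernoulli equations ($|\omega_n|\asymp n^2$) fall under (i). The wave equation ($|\omega_n|\asymp n$) falls under (ii). For the system $x_n'=in(\log n)^ax_n+u$, $n\ge2$, in $\ell^2$, with $a\ge0$, the pointwise estimate holds for all coercive costs exactly when $a>1$.
\end{remark}

Each half of Theorem \ref{thm-main} comes from a result on general semigroups. We begin with the negative one. Assume that $A^*$ has unit eigenvectors $\varphi_n$, $n\ge1$, with eigenvalues $\mu_n=\alpha_n-i\omega_n$ such that
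\be\label{spec}
\sup_n|\alpha_n|<\infty,\qquad|\omega_1|\ge1,\qquad\inf_n\big(|\omega_{n+1}|-|\omega_n|\big)>0,\qquad\sum_n\frac1{|\omega_n|}=\infty.
\ee
Let $\Theta_n=\la\cdot,\varphi_n\ra\varphi_n$ in the complex case, and $\Theta_n=\la\cdot,\varphi_n\ra\varphi_n+\la\cdot,\overline{\varphi_n}\ra\overline{\varphi_n}$ in the real case. Let $\cQ$ be any norm-closed real vector space of bounded self-adjoint operators on $\mH$ containing $\id$ and all the $\Theta_n$, for instance the space of all bounded self-adjoint operators. Let $\cQ_+$ be the open cone of its coercive elements. Every pair $(Q,q)\in\cQ_+\times\mH$ comes from a cost in \eqref{OCP}, with $C=Q^{1/2}$ and $z=Q^{-1/2}q$. We give $\cD(A^\infty)$ its Fr\'echet topology.

Call $T>0$ \emph{resonant} if $\int_0^Te^{tA}Bv\,dt=0$ for some $v\in\mU$ with $Bv\ne0$. When $\dim\mU<\infty$, at most countably many horizons are resonant (Lemma \ref{lem-res}).

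\begin{theorem}\label{thm-neg}
Assume \ref{H1}, \eqref{spec} and $\dim\mU<\infty$. Let $x_0=0$, and let $\mathcal T$ be a countable set of nonresonant horizons. For all $(Q,q)$ in a dense $G_\delta$ subset of $\cQ_+\times\cD(A^\infty)$, one has
$$
\|u_T\|_{L^\infty(I;\mU)}=\infty\quad\text{for every }T\in\mathcal T\text{ and every nonempty open interval }I\subset(0,T).
$$
\end{theorem}

To state the positive result, fix $\beta>0$ larger than the growth bound of the semigroup, and set
$$
\nu(\omega)=\|(\beta+i\omega-A)^{-1}B\|_{\cL(\mU,\mH)},\qquad\omega\in\R.
$$
This function is bounded because $B$ is admissible \cite[Section 4.4]{TW09}.

\begin{theorem}\label{thm-pos}
Assume \ref{H1} and \ref{H2}. There exist $c,\lambda>0$ such that, for all $T\ge T_0+2$, $x_0\in\cD(A)$, $z\in\mH$ and $2\le p<\infty$,
\be\label{Lp}
\|u_T-\bar u\|_{L^p((t,t+1);\mU)}\le c\,p\,\big(\|x_0\|_{\cD(A)}+\|z\|_\mH\big)E_T(t)\qquad\forall t\in[0,T-1].
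\ee
If moreover
\be\label{int}
\int_\R\frac{\nu(\omega)^2}{1+|\omega|}\,d\omega<\infty,
\ee
then, for the same data, $u_T$ is continuous and \eqref{pointwise} holds.
\end{theorem}

The factor $p$ in \eqref{Lp} cannot be replaced by $o(p)$, even in the middle of the horizon.

\begin{proposition}\label{pro-ex}
Consider $\partial_tx+\partial_rx=0$ on $(0,1)$ with $x(t,0)=u(t)$, $\mH=L^2(0,1)$, $\mU=\R$ and $x_0=0$. This system satisfies \ref{H1}. There exist $C$ satisfying \ref{H2} and $z\in\mH$ such that, for every $T\ge1$ and every $t_*\in\{\frac12,\frac32,\dots\}\cap(0,T)$,
$$
u_T(t)=\gamma\log|t-t_*|+O(1)\quad\text{as }t\to t_*,\qquad\text{with }\gamma=\gamma(T,t_*)\ne0.
$$
In particular, $\liminf_{p\to\infty}p^{-1}\|u_T-\bar u\|_{L^p(j,j+1)}>0$ for every integer $j\in[0,T-1]$.
\end{proposition}

\begin{remark}\label{rem-rough}\rm
In Theorem \ref{thm-main}(i), $\cD(A)$ cannot be replaced by $\mH$ if $\dim\mH=\infty$. Indeed, for $C=\id$ and $z=0$, the optimality condition reads $(\id+L^*L)u_T=-(T-t)B^*e^{tA}x_0$. For $T>T_0$, the map $x_0\mapsto u_T\in L^2$ is thus bounded below. If it took its values in $L^\infty((0,T);\mU)$, it would be bounded into this space, hence Hilbert--Schmidt into $L^2$, which is impossible.
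\end{remark}

\begin{remark}\rm
The assumption $\dim\mU<\infty$ cannot be dropped in the negative results: for $B=\id$, estimate \eqref{pointwise} holds whatever the spectrum. Theorem \ref{thm-neg} concerns generic costs and says nothing about a given one, such as $C=\id$. We do not know whether, in its generality, one cost can serve for all horizons. We make no attempt to optimize $\lambda$.
\end{remark}

\subsection{Literature review}

Exponential turnpike estimates in infinite dimension go back to Porretta and Zuazua \cite{PZ13}, and were developed in \cite{TZZ18,BP20,GSS20}. For bounded $B$, a pointwise estimate on the control follows at once from the one on the adjoint state. The same mechanism gives the pointwise polynomial estimate of Zuyev and Tr\'elat \cite{ZT26} for oscillating systems with a bounded scalar input. For unbounded $B$, a problem for the string with Neumann control is solved explicitly in \cite{GTZ16}. The closest work to ours is \cite{NT25}. More recently, Yang \cite{Yang26} treated multi-dimensional hyperbolic systems with boundary control and observation. His estimate on the control is again in $L^2$, and he remarks that a pointwise one is not to be expected in general. We know of no earlier criterion for it when $B$ is merely admissible.

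On a fixed horizon, the Sobolev regularity of optimal boundary controls of hyperbolic equations was studied by Lasiecka and Triggiani (see \cite{LT00,Tri96}). The limitation at half a derivative, and the use of smoothing observations to get past it, appear in that theory. Weiss and Zwart \cite{WZ98} showed on a shift semigroup that the usual feedback formula may fail for unbounded $B$ even with bounded weights. Our main contribution is Theorem \ref{thm-neg}, which applies to every system of a spectrally defined class, together with the fact that its summability threshold is exact for conservative systems.

\subsection{Main ideas of the proof}

Even for smooth data, the optimal control switches on abruptly at $t=0$. Its trace there need not exist. We replace the square of this trace by a Hermitian form $D$, obtained by translating controls in time. This form is nonnegative, and it has finite rank when $\dim\mU<\infty$. The latter fact is a version of the displacement rank principle of Kailath, Kung and Morf \cite{KKM79} and of Sakhnovich's operator identities \cite{Sak80}.

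Positivity shows that the $n$-th mode of the optimal state is $O(1/|\omega_n|)$. Finite rank, combined with analytic continuation to the cost $Q=0$, shows that this order is attained for many modes, and that these modes influence the control on any prescribed interval. We then change the weight of the $n$-th mode by $\eps\cos(\omega_n\tau+\theta_n)$, for $n$ in a finite set $\Lambda$. To first order, this creates at time $\tau$ a peak of height comparable to $\eps s$, where $s=\sum_\Lambda1/|\omega_n|$. The model is the classical logarithmic singularity of the conjugate of a function with a jump.

Since $u_T$ depends nonlinearly on $Q$, the uniform boundedness principle does not conclude the proof. Direct estimates justify the linearization only when $\eps s$ is small. Averaging over $\tau$ produces enough cancellation to take $\eps=s^{-2/3}$, so that a small change of the cost creates a high peak.

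For Theorem \ref{thm-pos}, the form $D$ gives a Fourier bound on $u_T$ near $t=0$. We carry it along the horizon by applying the turnpike estimate to finite differences in time. Such differences were used for the regularity of exact controls by Ervedoza and Zuazua \cite{EZ10}.

\subsection{Organization of the paper}

The form $D$ is studied in Section \ref{sect-D}. Theorems \ref{thm-neg}, \ref{thm-pos} and \ref{thm-main} are proved in Sections \ref{sect-neg}, \ref{sect-pos} and \ref{sect-main}, and Proposition \ref{pro-ex} in Appendix \ref{sect-ex}. From now on, $|\cdot|$ is the norm of $\mH$ or $\mU$, and $\|\cdot\|$ is an $L^2$ norm in time or an operator norm. The letter $c$ denotes positive constants that may change from line to line.

\section{Linear quadratic optimal control and time translations}\label{sect-D}

Fix $T>0$ and a bounded self-adjoint $Q\ge0$. Set
$$
\cU=L^2((0,T);\mU),\qquad\cW=\{f\in H^1((0,T);\mU):f(T)=0\}.
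$$
We regard $L$ as an operator from $\cU$ to $L^2((0,T);\mH)$, identify vectors with constant functions, and define
$$
\Phi u=(Lu)(T),\qquad(Vu)(t)=\int_0^tu(s)\,ds,\qquad R=(\id+L^*QL)^{-1}.
$$
Then $0\le R\le\id$, $\cW=V^*\cU$ and $(V^*p)'=-p$. The minimizer of \eqref{OCP} is
\be\label{uT}
u_T=RL^*(q-Qe^{\cdot A}x_0).
\ee
Since $LV=VL$, an integration by parts gives $\la F,Lu\ra=\la F(T),\Phi Vu\ra-\la F',LVu\ra$ for $F\in H^1((0,T);\mH)$. For such $F$, therefore,
\be\label{L*F}
L^*F\in\cW,\qquad(L^*F)'=L^*F'-\Phi^*F(T).
\ee
For $f,g\in\cW$ and $\omega\in\R$, set $\|g\|_\omega=\|g\|+\|g'-i\omega g\|$ and
$$
\widetilde D(f,g)=-\la Rf',g\ra-\la Rf,g'\ra,\qquad D(f,g)=\widetilde D(f,g)-\la Q\Phi Rf,\Phi Rg\ra.
$$
Both forms are Hermitian. For $Q=0$, they equal $\la f(0),g(0)\ra$.

\begin{lemma}\label{lem-pos}
For all $f,g\in\cW$ and $\omega,\omega'\in\R$,
\begin{gather}
0\le D(f,f)\le\widetilde D(f,f)\le\|f\|_\omega^2,\label{Dpos}\\
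|\omega-\omega'|\,|\la Rf,g\ra|\le2\|f\|_\omega\|g\|_{\omega'}.\label{offdiag}
\end{gather}
\end{lemma}

\begin{proof}
Let $a(u)=\|u\|^2+\la QLu,Lu\ra$, so that $\la Rf,f\ra=\max_u\big(2\Re\la f,u\ra-a(u)\big)$. Let $S_h$ be the right shift by $h$ on $(0,T)$, with value zero on $(0,h)$, and let $u_h=RS_h^*f$. Since $LS_h=S_hL$,
$$
a(S_hu_h)\le a(u_h)-\int_{T-h}^T\la QLu_h,Lu_h\ra\,dt.
$$
Using $S_hu_h$ as a competitor, we get
$$
\la Rf,f\ra-\la RS_h^*f,S_h^*f\ra\ge\int_{T-h}^T\la QLu_h,Lu_h\ra\,dt.
$$
As $h\to0$, we have $(S_h^*f-f)/h\to f'$ in $\cU$, because $f(T)=0$, and $Lu_h\to LRf$ uniformly. Dividing by $h$ gives $D(f,f)\ge0$. The second inequality in \eqref{Dpos} is clear.

Next, with $f_1=f'-i\omega f$ and $g_1=g'-i\omega'g$,
\be\label{Dmod}
\widetilde D(f,g)=i(\omega'-\omega)\la Rf,g\ra-\la Rf_1,g\ra-\la Rf,g_1\ra.
\ee
Taking $g=f$ and $\omega'=\omega$ completes \eqref{Dpos}. Estimate \eqref{offdiag} follows from \eqref{Dmod} and the Cauchy--Schwarz inequality for $\widetilde D$.
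\end{proof}

\begin{lemma}\label{lem-rank}
Assume that $\dim\mU<\infty$ and that $\mU\ni v\mapsto\Phi Rv$ is injective. There exist $q_1,\dots,q_m\in\cD(A^\infty)$ and $c>0$ such that
$$
D(g,g)\le c\sum_{j=1}^m|D(L^*q_j,g)|^2\qquad\forall g\in\cW.
$$
In the real case the $q_j$ can be chosen real.
\end{lemma}

\begin{proof}
For $g\in\cW$, define $r_g\in\cU$ by $D(V^*p,g)=\la p,r_g\ra$ for all $p\in\cU$. The map $g\mapsto r_g$ is linear.

Let $w\in\cU$ have mean zero. Set $u=Vw$, so that $u(0)=u(T)=0$, and $f=R^{-1}u$. By \eqref{L*F}, applied to $F=QLu=QVLw$, we have $f\in\cW$ and $f'=R^{-1}w-\Phi^*Q\Phi Vw$. Hence
$$
D(f,g)=-\la u',g\ra-\la u,g'\ra=0,
$$
that is, $\la f',r_g\ra=0$. As $w$ is arbitrary, $r_g$ belongs to
$$
\mathcal N=\{r\in\cU:R^{-1}r-V^*\Phi^*Q\Phi r\text{ is constant}\}.
$$
Since $\dim\mU<\infty$, the operator $V^*$ is compact. So $R^{-1}-V^*\Phi^*Q\Phi$ is Fredholm, and $\dim\mathcal N<\infty$.

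If $r\in\mathcal N$ and $\Phi r=0$, then $r=Rv$ for a constant $v$, and $v=0$ by assumption. Thus $\Phi$ is injective on $\mathcal N$. By density of $\cD(A^\infty)$, it contains vectors $q_1,\dots,q_m$, real in the real case, such that $\|r\|^2\le c\sum_j|\la q_j,\Phi r\ra|^2$ on $\mathcal N$. By \eqref{L*F}, $L^*q_j=V^*\Phi^*q_j$, so that $\la q_j,\Phi r_g\ra=D(L^*q_j,g)$.

Finally, $r_g=0$ implies $D(\cdot,g)=0$. Hence $D$ induces a Hermitian form on the finite-dimensional range of $g\mapsto r_g$, and $D(g,g)\le c\|r_g\|^2$.
\end{proof}

The next identity takes the place of the conservation of the Hamiltonian.

\begin{lemma}\label{lem-ham}
Let $x_0\in\cD(A)$ and $f=L^*(q-Qe^{\cdot A}x_0)$. Then $f\in\cW$ and
\be\label{ham}
D(f,f)=2\Re\la y_T(0),Ax_0\ra+|Cx_0-z|^2-|Cx_T(T)-z|^2.
\ee
Moreover, for all $g\in\cW$,
\be\label{Dw}
D(f,g)=-\la u_T,g'\ra-\la w,g\ra,\quad\text{where}\quad w=-R\big(L^*Qe^{\cdot A}Ax_0+\Phi^*(q-Qx_T(T))\big).
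\ee
\end{lemma}

\begin{proof}
Let $\zeta(t)=e^{tA}x_0$ and $u=u_T=Rf$, so that $x_T=\zeta+Lu$. By \eqref{L*F}, $f\in\cW$ and $f'=-L^*Q\zeta'-\Phi^*(q-Q\zeta(T))$. Thus $w=Rf'+R\Phi^*Q\Phi u$, which gives \eqref{Dw}. Also,
$$
D(f,f)=2\Re\la QLu,\zeta'\ra-2\Re\la\Phi u,Q\zeta(T)-q\ra-\la Q\Phi u,\Phi u\ra.
$$
The last two terms add up to $|C\zeta(T)-z|^2-|Cx_T(T)-z|^2$. In the first one, write $QLu=(Qx_T-q)-(Q\zeta-q)$ and use $y_T(0)=\int_0^Te^{tA^*}(Qx_T-q)\,dt$. This term becomes $2\Re\la y_T(0),Ax_0\ra-|C\zeta(T)-z|^2+|Cx_0-z|^2$, and \eqref{ham} follows.
\end{proof}

\section{Proof of Theorem \ref{thm-neg}}\label{sect-neg}

We work under the assumptions of the theorem. Optimal controls take their values in $(\ker B)^\perp$, so we may assume that $B$ is injective. In the real case we also use negative indices, with $\varphi_{-n}=\overline{\varphi_n}$, $\alpha_{-n}=\alpha_n$ and $\omega_{-n}=-\omega_n$. In both cases the family $(\omega_n)$ has a positive gap, so that $\sum_n\omega_n^{-2}<\infty$. The upper Ingham inequality \cite{Ing36}, applied coordinatewise, gives
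\be\label{ingham}
\int_0^{S}\Big\|\sum_ne^{\pm i\omega_nt}Z_n\Big\|^2dt\le c_S\sum_n\|Z_n\|^2
\ee
for every $S>0$ and every finite family $(Z_n)$ in any Hilbert space.

\subsection{Some useful lemmas}

The first lemma uses only $\dim\mU<\infty$.

\begin{lemma}\label{lem-res}
The set of resonant horizons is at most countable.
\end{lemma}

\begin{proof}
Let $x_v(t)=\int_0^te^{sA}Bv\,ds$. This continuous function is nonconstant for $v\ne0$. Since $x_v(t+T)=e^{tA}x_v(T)+x_v(t)$, it is $T$-periodic if $x_v(T)=0$. Among the $v$ for which $x_v$ is periodic, choose a basis $v_1,\dots,v_d$ of their span, with periods $T_1,\dots,T_d$. If $v\ne0$ and $x_v(T)=0$, then $e^{-2\pi ikt/T}x_v(t)$ has a nonzero mean on $(0,\infty)$ for some integer $k\ne0$. The same is then true with some $x_{v_j}$ in place of $x_v$, which forces $T\in\mathbb QT_j$.
\end{proof}

\begin{lemma}\label{lem-bessel}
Let $b_n=B^*\varphi_n$. Then $c^{-1}\le|b_n|\le c$, and $\sum_n|\la\xi,\varphi_n\ra|^2\le c|\xi|^2$ for all $\xi\in\mH$.
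\end{lemma}

\begin{proof}
Since $B^*e^{tA^*}\varphi_n=e^{\mu_nt}b_n$, the bounds on $b_n$ follow from admissibility and \ref{H1}. Expanding $e^{\alpha_nt}$ in a power series shows that \eqref{ingham} also holds with $e^{\mu_nt}$ in place of $e^{-i\omega_nt}$. Applying \ref{H1} to a finite sum $\sum_nc_ne^{-\mu_nT_0}\varphi_n$, we obtain
$$
\Big|\sum_nc_n\varphi_n\Big|^2\le c\int_0^{T_0}\Big|\sum_nc_ne^{\mu_n(t-T_0)}b_n\Big|^2dt\le c\sum_n|c_n|^2.
$$
The conclusion follows by duality.
\end{proof}

Fix $T>0$. In the rest of this section, constants may depend on $T$. Define $\ell_n:\cU\to L^2(0,T)$ by $(\ell_nu)(t)=\la(Lu)(t),\varphi_n\ra$. Then
\be\label{ell}
(\ell_nu)(t)=\int_0^te^{\overline{\mu_n}(t-s)}\la u(s),b_n\ra\,ds,\qquad(\ell_n^*p)(t)=b_n\int_t^Te^{\mu_n(s-t)}p(s)\,ds.
\ee
Thus $\ell_n^*p\in\cW$ and
\be\label{kn}
(\ell_n^*p)'=i\omega_n\ell_n^*p+k_np,\qquad k_np=-\alpha_n\ell_n^*p-pb_n,\qquad\|\ell_n\|_\HS+\|k_n\|\le c,
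\ee
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. Moreover, $\ell_n\to0$ and $\ell_n^*\to0$ strongly as $n\to\infty$, as one sees by integrating by parts in \eqref{ell} for $C^1$ functions.

\begin{lemma}\label{lem-modes}
With a constant $c$ independent of $Q\ge0$,
\begin{align}
\|\ell_nRg\|&\le\frac{c\|g\|_\omega}{|\omega-\omega_n|}&&\text{for }g\in\cW,\ \omega\ne\omega_n,\label{mode1}\\
\|\ell_mR\ell_n^*\|_\HS&\le\frac c{|\omega_m-\omega_n|}&&\text{for }m\ne n.\label{mode2}
\end{align}
\end{lemma}

\begin{proof}
Since $\|\ell_n^*p\|_{\omega_n}\le c\|p\|$, estimate \eqref{mode1} follows from \eqref{offdiag}. By \eqref{Dmod}, we have $\widetilde D(\ell_n^*p_1,\ell_m^*p_2)=\la Z_{mn}p_1,p_2\ra$ with
$$
Z_{mn}=i(\omega_m-\omega_n)\ell_mR\ell_n^*-\ell_mRk_n-k_m^*R\ell_n^*.
$$
The last two terms are bounded in Hilbert--Schmidt norm, and so is $Z_{nn}$. Since $\widetilde D\ge0$, the two Hilbert--Schmidt operators
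$$
\begin{pmatrix}Z_{mm}&\pm Z_{mn}\\ \pm Z_{nm}&Z_{nn}\end{pmatrix}
$$
are nonnegative. The trace of their product is therefore nonnegative, which means that
$$
2\|Z_{mn}\|_\HS^2\le\|Z_{mm}\|_\HS^2+\|Z_{nn}\|_\HS^2\le c.
$$
This proves \eqref{mode2}.
\end{proof}

Call a set $\Lambda$ of positive integers \emph{large} if $\sum_{n\in\Lambda}1/|\omega_n|=\infty$. If a large set is covered by finitely many sets, one of them is large. The next lemma bounds from below the first-order effect of the $n$-th modal weight on the control.

\begin{lemma}\label{lem-first}
Let $T$ be nonresonant, let $\cO\subset\cQ_+$ be open and nonempty, and let $\chi\in C_c^\infty((0,T);[0,1])$ be nonzero. There exist $Q\in\cO$, $q\in\cD(A^\infty)$, a unit vector $v_0\in\mU$, a number $\gamma>0$ and a large set $\Lambda_\infty$ such that, with $u=RL^*q$ and $\psi_n(t)=\chi(t)e^{i\omega_nt}v_0$,
\be\label{first}
|\la\ell_nu,\ell_nR\psi_n\ra|\ge\frac\gamma{|\omega_n|}\qquad\forall n\in\Lambda_\infty.
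\ee
In the real case, $q$ and $v_0$ are real.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-bessel}, some vector $v_0$ of an orthonormal basis of $\mU$ satisfies $|\la v_0,b_n\ra|\ge c^{-1}$ for all $n$ in a large set $\Lambda_0$. Fix $Q_*\in\cO$ and a compact interval $J\subset(0,\infty)$, of positive length, with $\rho Q_*\in\cO$ for $\rho\in J$. For $\rho\ge0$, let $R_\rho$ and $D_\rho$ correspond to $\rho Q_*$, and set
$$
p_{n,\rho}=\ell_nR_\rho\psi_n,\qquad g_{n,\rho}=\ell_n^*p_{n,\rho},\qquad F_n(\rho)=D_\rho(g_{n,\rho},g_{n,\rho})\ge0.
$$

\emph{Step 1: continuation to $\rho=0$.} By \eqref{Dmod} and \eqref{kn},
$$
F_n(\rho)=-\big\la R_\rho\ell_n^*\big(\ell_nR_\rho k_n+k_n^*R_\rho\ell_n^*+\rho\,\ell_nR_\rho\Phi^*Q_*\Phi R_\rho\ell_n^*\big)\ell_nR_\rho\psi_n,\psi_n\big\ra.
$$
The operator $R_\rho=(\id+\rho L^*Q_*L)^{-1}$ is holomorphic on a half-plane $\Re\rho>-\rho_0$, with $\rho_0>0$. So the $F_n$ extend holomorphically to this half-plane, and are locally bounded there, uniformly in $n$. By \eqref{ell}, for $n\in\Lambda_0$,
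$$
F_n(0)^{1/2}=|g_{n,0}(0)|=|b_n|\,|\la v_0,b_n\ra|\int_0^T\!\!\int_0^te^{\alpha_n(2t-s)}\chi(s)\,ds\,dt\ge c^{-1}.
$$
It follows that
\be\label{montel}
\liminf_{n\in\Lambda_0,\ n\to\infty}\int_JF_n(\rho)\,d\rho>0.
\ee
Otherwise, Montel's theorem would give a holomorphic limit of a subsequence that vanishes on $J$ but not at $0$.

\emph{Step 2: choice of $Q$ and $q$.} Call $\rho\in J$ good if $\{n\in\Lambda_0:F_n(\rho)\ge\gamma_1\}$ is large for some $\gamma_1>0$. If $\rho$ is not good, the averages
$$
\Big(\sum_{n\in\Lambda_0,\,n\le N}\frac1{|\omega_n|}\Big)^{-1}\sum_{n\in\Lambda_0,\,n\le N}\frac{F_n(\rho)}{|\omega_n|}
$$
tend to $0$ as $N\to\infty$. By \eqref{montel} and dominated convergence, the good values do not form a null set.

Since $T$ is nonresonant, $v\mapsto\Phi R_\rho v$ is injective for $\rho=0$. Its Gram determinant is real-analytic in $\rho>-\rho_0$, so it is injective for all but finitely many $\rho\in J$. Fix a good $\rho$ with this property, set $Q=\rho Q_*$, and drop the index $\rho$. By Lemma \ref{lem-rank}, there are $q\in\cD(A^\infty)$ and $\gamma>0$ such that $|D(L^*q,g_n)|\ge2\gamma$ for all $n$ in a large set.

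\emph{Step 3: conclusion.} With $f=L^*q$ and $u=Rf$, the definition of $D$ and \eqref{kn} give
$$
D(f,g_n)=i\omega_n\la u,g_n\ra-\la u,k_np_n\ra-\la Rf'+R\Phi^*Q\Phi u,g_n\ra.
$$
The sequences $R\psi_n$ and $p_n$ are bounded, and $\ell_n,\ell_n^*\to0$ strongly. Hence $p_n$ and $g_n$ tend weakly to $0$. So does $k_np_n$, because $\dim\mU<\infty$. Therefore
$$
D(f,g_n)=i\omega_n\la\ell_nu,\ell_nR\psi_n\ra+o(1),
$$
and \eqref{first} holds after removing finitely many indices.
\end{proof}

\subsection{Proof of Theorem \ref{thm-neg}}

Fix $T\in\mathcal T$ and a nonempty open interval $I\subset(0,T)$, and write $u_{Q,q}=RL^*q$. The map $(Q,q)\mapsto u_{Q,q}\in\cU$ is continuous, so the sets
$$
\{(Q,q)\in\cQ_+\times\cD(A^\infty):\|u_{Q,q}\|_{L^\infty(I;\mU)}\le k\},\qquad k\in\mathbb N,
$$
are closed. It suffices to show that they have empty interior. The theorem then follows from Baire's theorem, letting $T$ range over $\mathcal T$ and $I$ over the intervals with rational endpoints.

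Suppose that one of these sets contains a nonempty open set $\cO\times\mathcal V$. Since $u_{Q,q}$ is linear in $q$ and $\mathcal V-\mathcal V$ is absorbing,
\be\label{contra}
M(q):=\sup_{Q\in\cO}\|u_{Q,q}\|_{L^\infty(I;\mU)}<\infty\qquad\forall q\in\cD(A^\infty).
\ee
Choose $\chi$ supported in $I$, and take $Q,q,v_0,\gamma,\Lambda_\infty$ and $u=u_{Q,q}$ from Lemma \ref{lem-first}. From now on, $R$ corresponds to this $Q$.

\medskip
\emph{Step 1: the perturbed costs.} Let $\Lambda$ be a finite subset of $\Lambda_\infty$, to which we add the opposite indices in the real case. Set
$$
s=\sum_{n\in\Lambda}\frac1{|\omega_n|},\qquad\eps=s^{-2/3}.
$$
We can take $s\ge1$ as large as we wish. The constants below do not depend on $\Lambda$.

Write $a_n=\la\ell_nu,\ell_nR\psi_n\ra=|a_n|e^{i\theta_n}$. In the real case $a_{-n}=\overline{a_n}$, and we take $\theta_{-n}=-\theta_n$. For $\tau\in(0,T)$, define
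$$
\sigma_n(\tau)=\chi(\tau)\cos(\omega_n\tau+\theta_n),\qquad Q_\tau=Q+\eps\sum_{n\in\Lambda}\sigma_n(\tau)\la\cdot,\varphi_n\ra\varphi_n.
$$
Then $Q_\tau\in\cQ$, and $\|Q_\tau-Q\|\le c\eps$ by Lemma \ref{lem-bessel}. So $Q_\tau\in\cO$ for all $\tau$ when $s$ is large. The control $u^\tau=u_{Q_\tau,q}$ depends continuously on $\tau$ in $\cU$, and
\be\label{resolv}
u^\tau-u=-\eps\sum_{n\in\Lambda}\sigma_n(\tau)R\ell_n^*\ell_nu^\tau.
\ee
Apply \eqref{mode1} to $Q$ and to $Q_\tau$, with $g=L^*q$ and $\omega=0$. This gives
\be\label{apriori}
\|\ell_nu\|+\|\ell_nu^\tau\|\le c/|\omega_n|.
\ee

\emph{Step 2: the modes change little on average.} In $\ell^2(\Lambda;L^2(0,T))$, consider the vectors
$$
X=\big(|\omega_n|^{1/2}\ell_nu\big)_n,\qquad X^\tau=\big(|\omega_n|^{1/2}\ell_nu^\tau\big)_n.
$$
By \eqref{apriori}, $\|X\|^2+\|X^\tau\|^2\le cs$. Let $\Pi_n$ be the coordinate projections, let $\sigma=\sigma(\tau)=\sum_n\sigma_n(\tau)\Pi_n$, and let $G$ have the entries
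$$
G_{mn}=|\omega_m|^{1/2}|\omega_n|^{-1/2}\ell_mR\ell_n^*.
$$
By \eqref{resolv}, $X^\tau=X-\eps G\sigma X^\tau$. Iterating once,
\be\label{iter}
X^\tau-X=-\eps G\sigma X+\eps^2G\sigma G\sigma X^\tau.
\ee

Group the indices into dyadic classes $2^j\le|\omega_n|<2^{j+1}$. Write $G=G_0+G_1$, where $G_0$ keeps the entries whose indices lie in equal or adjacent classes. The matrix $(\ell_mR\ell_n^*)_{m,n}$ has norm at most $c$ by Lemma \ref{lem-bessel}. Each block of the block tridiagonal operator $G_0$ thus has norm at most $2c$, and $G_0$ is bounded independently of $\Lambda$. For the entries of $G_1$, we have $|\omega_m-\omega_n|\ge|\omega_m|/2$, so that \eqref{mode2} yields $\|(G_1)_{mn}\|_\HS\le c|\omega_m\omega_n|^{-1/2}$. Consequently,
$$
\|G_0\|\le c,\qquad\|G_1\|\le cs,\qquad\|G_1\Pi_n\|_\HS^2+\|\Pi_nG_1\|_\HS^2\le\frac{cs}{|\omega_n|}.
$$
Inequality \eqref{ingham} remains true with $\sigma_n$ in place of the exponentials. We use it for vectors and for Hilbert--Schmidt operators. Since $\sum_n\omega_n^{-2}<\infty$,
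\begin{align*}
\int_0^T\|G_1\sigma X\|^2\,d\tau&\le c\sum_n\|G_1\Pi_n\|^2\|\Pi_nX\|^2\le cs,\\
\int_0^T\|G_1\sigma G_1\|_\HS^2\,d\tau&\le c\sum_n\|G_1\Pi_n\|_\HS^2\|\Pi_nG_1\|_\HS^2\le cs^2.
\end{align*}
Adding the terms that contain $G_0$, we get $\int_0^T\|G\sigma X\|^2d\tau\le cs$ and $\int_0^T\|G\sigma G\|^2d\tau\le cs^2$. By \eqref{iter},
\be\label{average}
\Big(\int_0^T\|X^\tau-X\|^2\,d\tau\Big)^{1/2}\le c\big(\eps s^{1/2}+\eps^2s^{3/2}\big).
\ee

\emph{Step 3: the peak at time $\tau$.} For $w\in\cU$, extended by zero, and $h>0$, let
$$
(P_hw)(\tau)=\frac1h\int_\tau^{\tau+h}\la w(t),v_0\ra\,dt.
$$
Then $\|P_h\|\le1$, and $P_hw\to\la w(\cdot),v_0\ra$ in $L^2(0,T)$ as $h\to0$. Define $\kappa_n(\tau)\in L^2(0,T)$ by $(P_hR\ell_n^*p)(\tau)=\la p,\kappa_n(\tau)\ra$. We have
$$
\int_0^T\|\kappa_n(\tau)\|^2\,d\tau=\|P_hR\ell_n^*\|_\HS^2\le c.
$$
So $Y^\tau=(|\omega_n|^{-1/2}\kappa_n(\tau))_n$ satisfies $\int_0^T\|Y^\tau\|^2d\tau\le cs$, uniformly in $h$. With $w_n=R\ell_n^*\ell_nu$, identity \eqref{resolv} gives
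$$
\big(P_h(u^\tau-u)\big)(\tau)=-\eps\sum_{n\in\Lambda}\sigma_n(\tau)(P_hw_n)(\tau)-\eps\big\la\sigma(X^\tau-X),Y^\tau\big\ra.
$$
The left-hand side vanishes outside the support of $\chi$. On this support it is bounded by $2M(q)$ for small $h$, by \eqref{contra}. Integrate in $\tau$, use \eqref{average}, and let $h\to0$:
\be\label{peak}
\eps\Big|\sum_{n\in\Lambda}\int_0^T\sigma_n(\tau)\la w_n(\tau),v_0\ra\,d\tau\Big|\le2M(q)T+c\big(\eps^2s+\eps^3s^2\big).
\ee
By the choice of $\theta_n$, the $n$-th integral equals
$$
\tfrac12|a_n|+\tfrac12e^{i\theta_n}\big\la\ell_nu,\ell_nR(\chi e^{-i\omega_nt}v_0)\big\ra.
$$
The second term is $O(\omega_n^{-2})$, by \eqref{apriori} and by \eqref{mode1} with $\omega=-\omega_n$. In view of \eqref{first}, the left-hand side of \eqref{peak} is at least $\eps(\gamma s/2-c)$. Since $\eps=s^{-2/3}$, we obtain
$$
\tfrac12\gamma s^{1/3}\le2M(q)T+c.
$$
This is false for large $s$, and the theorem is proved. \qed

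\section{Proof of Theorem \ref{thm-pos}}\label{sect-pos}

In this section, constants are independent of $T$, $x_0$, $z$ and $p$.

\subsection{The homogeneous optimality system}

Let $\eta$ be a mild solution of $\eta'=-A^*\eta-F$ on $[0,T]$, with $F\in L^2((0,T);\mH)$. We understand $B^*\eta$ as the distribution $\phi\mapsto B^*\int\phi\eta\,dt$. By admissibility, it is the $L^2$ function $\Phi^*\eta(T)+L^*F$. Consider the system
\be\label{hom}
\xi'=A\xi+Bv,\qquad\eta'=-A^*\eta-Q\xi,\qquad v=-B^*\eta.
\ee
For given $\xi(0)$ and $\eta(T)$, it has a unique solution on $[0,T]$, determined by
\be\label{hom-v}
v=-R\big(L^*Qe^{\cdot A}\xi(0)+\Phi^*\eta(T)\big).
\ee
The duality formula \cite[Lemma 2.1]{NT25} gives, for $0\le a\le b\le T$,
\be\label{energy}
\cE(a,b):=\int_a^b\big(|v|^2+|C\xi|^2\big)\,dt=\la\xi(a),\eta(a)\ra-\la\xi(b),\eta(b)\ra.
\ee
We need the turnpike estimate of \cite{NT25} for an arbitrary terminal value $\eta(T)$. We include a short proof, whose first half follows \cite[Section 5]{NT25}.

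\begin{lemma}\label{lem-turn}
There exist $c,\lambda>0$ such that, for $T\ge T_0$, every solution of \eqref{hom} on $[0,T]$ with $|\xi(0)|+|\eta(T)|\le1$ satisfies $\|v\|\le c$ and $|\xi(t)|+|\eta(t)|\le cE_T(t)$ on $[0,T]$.
\end{lemma}

\begin{proof}
Whenever the intervals lie in $[0,T]$, we have
\be\label{obs}
|\xi(t)|^2\le c\,\cE(t-T_0,t),\qquad|\eta(t)|^2\le c\,\cE(t,t+T_0).
\ee
For the first bound, average $|\xi(t)|^2\le c|\xi(s)|^2+c\|v\|_{L^2(s,t)}^2$ over $s\in(t-T_0,t)$ and use \ref{H2}. For the second one, write $\eta(s)=e^{(t+T_0-s)A^*}\eta(t+T_0)+\widetilde\eta(s)$. Admissibility gives $|\widetilde\eta(t)|^2+\|B^*\widetilde\eta\|^2_{L^2(t,t+T_0)}\le c\,\cE(t,t+T_0)$, and \ref{H1} applies to the other term.

By \eqref{energy} and \eqref{obs}, $\cE(0,T)\le|\eta(0)|+|\xi(T)|\le c\,\cE(0,T)^{1/2}$. So $\cE(0,T)\le c$. Using \eqref{obs}, and Duhamel's formula near the endpoints, we get $|\xi|+|\eta|\le c$ on $[0,T]$.

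Let $\cE_*(t)=\cE(t,T-t)$. For $T_0\le t\le T/2-T_0$, \eqref{energy} and \eqref{obs} give
$$
\cE_*(t+T_0)\le\cE_*(t)\le c\big(\cE_*(t-T_0)-\cE_*(t+T_0)\big).
$$
Thus $\cE_*(t+T_0)\le\frac c{1+c}\cE_*(t-T_0)$, and $\cE_*(t)\le ce^{-2\lambda t}$ on $[0,T/2]$ for some $\lambda>0$. We conclude with \eqref{obs}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-pos}}

By linearity we may assume that $\|x_0\|_{\cD(A)}+|z|\le1$. Comparison with the zero steady state gives $|\bar x|+|\bar u|\le c$. Then \eqref{steady} and \ref{H1}, used as in \eqref{obs}, give $\|\bar y\|_{\cD(A^*)}\le c$. The triple
$$
(\xi,\eta,v)=(x_T-\bar x,\ y_T-\bar y,\ u_T-\bar u)
$$
solves \eqref{hom}. By Lemma \ref{lem-turn}, $|\xi|+|\eta|\le cE_T$ and $\|v\|\le c$. For $0<h\le1$, write $\delta_hF=F(\cdot+h)-F$ and
$$
m(h)^2=h^2+\int_\R\min(1,h^2\omega^2)\frac{\nu(\omega)^2}{(1+|\omega|)^2}\,d\omega.
$$
The function $m$ is nondecreasing. Since $\nu$ is bounded, $m(h)\le c\sqrt h$.

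\medskip
\emph{Step 1: regularity near $t=0$.} Let $f$ and $w$ be as in Lemma \ref{lem-ham}. By \eqref{ham}, $D(f,f)\le c$. By \eqref{hom-v}, $w$ is the control in the solution of \eqref{hom} with data $Ax_0$ and $q-Qx_T(T)$. So $\|w\|\le c$ by Lemma \ref{lem-turn}.

Fix a smooth real function $\theta$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For a unit vector $v_0\in\mU$, let $g(t)=\theta(t)e^{(-\beta+i\omega)t}v_0$. Since $T\ge3$, we have $g\in\cW$ and $\|g\|_\omega\le c$. By \eqref{Dw}, \eqref{Dpos} and the Cauchy--Schwarz inequality, $|\la u_T,g'\ra|\le c$. Hence $(1+|\omega|)|\la u_T,g\ra|\le c$. In other words, the Fourier transform of $\mathbf 1_{(0,T)}\theta e^{-\beta t}u_T$ is bounded by $c/(1+|\omega|)$.

Let $X(t)=e^{-\beta t}(L(\theta u_T))(t)$ for $t\ge0$, and $X(t)=0$ for $t<0$. It follows that $|\widehat X(\omega)|\le c\nu(\omega)/(1+|\omega|)$. Since $x_T(t)=e^{tA}x_0+e^{\beta t}X(t)$ on $[0,2]$, Plancherel's theorem gives
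\be\label{diff0}
\|\delta_h\xi\|_{L^2(0,1)}\le c\,m(h).
\ee

\emph{Step 2: propagation.} For $s\in[0,1]$, the triple $(\delta_h\xi,\delta_h\eta,\delta_hv)$ solves \eqref{hom} on $[s,T-h]$, an interval of length at least $T_0$. Since $y_T(T)=0$, we have $|\delta_h\eta(T-h)|=|y_T(T-h)|\le ch$. Apply Lemma \ref{lem-turn}, average over $s$, and use \eqref{diff0}:
\be\label{diff}
|\delta_h\xi(t)|+|\delta_h\eta(t)|\le c\,m(h)E_T(t)\qquad\forall t\in[1,T-h].
\ee
Duhamel's formula, applied backward from $t=1$, also gives $|\delta_h\eta|\le c\,m(h)$ on $[0,1]$.

\medskip
\emph{Step 3: a convolution formula for the control.} Let $\beta_1=\beta+2\lambda$. Set $F=Q\xi+\beta_1\eta$ on $[0,T]$, and $F(t)=F(T)$ for $t>T$. Since $\eta'=-(A^*-\beta_1)\eta-F$,
\be\label{eta}
\eta(t)=\int_t^\infty e^{(s-t)(A^*-\beta_1)}F(s)\,ds+e^{(T-t)(A^*-\beta_1)}\eta_1,
\ee
where $\eta_1=-\bar y-(\beta_1-A^*)^{-1}F(T)$. As $\|\eta_1\|_{\cD(A^*)}\le c$, the image of the last term under $B^*$ is continuous and bounded by $cE_T(t)$.

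Fix $t_0\in[0,T-1]$ and set $E=E_T(t_0)$. For $r\in\R$, define
$$
G(r)=e^{-2\lambda|r|}F(t_0+|r|),\qquad Y(r)=B^*\int_r^\infty e^{(s-r)(A^*-\beta)}G(s)\,ds.
$$
At $t=t_0+r$, with $0<r<1$, the image of the integral in \eqref{eta} under $B^*$ is $e^{2\lambda r}Y(r)$. So it suffices to estimate $Y$. We have
\be\label{Yhat}
\widehat Y(\omega)=B^*(\beta-i\omega-A^*)^{-1}\widehat G(\omega),\qquad\text{hence}\qquad|\widehat Y|\le\nu|\widehat G|.
\ee

Note that $|F(t)|\le cE_T(t)$ for $t\ge0$, and that $|\delta_hF(t)|\le c\,m(h)E_T(t)$ for $t\ge1$. For $T-h<t<T$, the latter bound follows from \eqref{diff} with $T-t$ in place of $h$. Also $\|\delta_hF\|_{L^2(0,1)}\le c\,m(h)$. Since $E_T(t_0+r)\le e^{\lambda r}E$ for $r\ge0$, we deduce that
$$
\|G\|_{L^2(\R)}\le cE,\qquad\|\delta_hG\|_{L^2(0,\infty)}\le cE\,m(h).
$$
By evenness, the second bound holds on $(-\infty,-h)$ as well. On $(-h,0)$, denoting by $G_h$ the mean of $G$ over $(0,h)$, we have
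$$
\int_{-h}^0|\delta_hG|^2\le4\int_0^h|G-G_h|^2=\frac4h\int_0^h\|\delta_kG\|_{L^2(0,h-k)}^2\,dk\le cE^2m(h)^2.
$$
Let $\Delta_0=\{|\omega|<1\}$ and $\Delta_j=\{2^{j-1}\le|\omega|<2^j\}$ for $j\ge1$. Plancherel's theorem now gives
\be\label{Gj}
\|\widehat G\|_{L^2(\Delta_j)}\le cE\,m(2^{-j})\qquad\forall j\ge0.
\ee

\emph{Step 4: summation.} Define $Y_j$ by $\widehat{Y_j}=\mathbf 1_{\Delta_j}\widehat Y$. By \eqref{Yhat} and \eqref{Gj},
$$
\|Y_j\|_{L^2}\le cE\,2^{-j/2},\qquad\|Y_j\|_{L^\infty}\le cE\,\|\nu\|_{L^2(\Delta_j)}\,m(2^{-j})\le cE.
$$
Thus $\|Y\|_{L^p}\le cE\sum_j2^{-j/p}\le cpE$, which proves \eqref{Lp}.

Assume now \eqref{int}. Then $\sum_j2^{-j}\|\nu\|_{L^2(\Delta_j)}^2<\infty$. Since $\sum_j2^j\min(1,4^{-j}\omega^2)\le c|\omega|$, we also have $\sum_j2^jm(2^{-j})^2<\infty$. By the Cauchy--Schwarz inequality, $\sum_j\|Y_j\|_{L^\infty}\le cE$. Each $Y_j$ is continuous, so $Y$ is continuous and $|Y|\le cE$. This proves the continuity of $u_T$ and \eqref{pointwise}. \qed

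\section{Proof of Theorem \ref{thm-main}}\label{sect-main}

For $k\in\mathbb Z$, let $\mH_k$ be the spectral subspace of $-iA$ associated with $[k,k+1)$. For $\xi\in\mH_k$,
$$
|B^*\xi|\le\nu(k)\,|(\beta-ik-A^*)\xi|\le c|\xi|.
$$
The restriction of $B^*e^{tA^*}$ to $\mH_k$ has rank at most $\dim\mU$, so its Hilbert--Schmidt norm is bounded uniformly in $k$ and $t$. Summing \ref{H1} over an orthonormal family in $\mH_k$ gives $\dim\mH_k\le c$. Hence $A$ has an orthonormal basis of eigenvectors $\varphi_n$, with $A^*\varphi_n=-i\omega_n\varphi_n$ and $|B^*\varphi_n|\le c$.

It follows that $\nu(\omega)^2\le c\sum_n(1+(\omega-\omega_n)^2)^{-1}$. Splitting each integral at $|\omega|=|\omega_n|/2$, we obtain
$$
\int_\R\frac{\nu(\omega)^2}{1+|\omega|}\,d\omega\le c\sum_n\frac1{1+|\omega_n|}.
$$
Assertion (i) thus follows from Theorem \ref{thm-pos}.

Suppose that the series diverges. Since $\dim\mH_k\le c$, the sum of $1/|k|$ over the $k$ with $|k|\ge2$ and $\mH_k\ne\{0\}$ diverges. It still diverges when $k$ is restricted to a suitable sign and parity. Choosing one eigenvector in each of these spaces $\mH_k$, we obtain a sequence satisfying \eqref{spec}.

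Let $\cQ$ be the space of bounded self-adjoint operators commuting with the group $e^{tA}$. It is closed, and it contains $\id$ and the $\Theta_n$. By Lemma \ref{lem-res}, there is a countable dense set $\mathcal T\subset(0,\infty)$ of nonresonant horizons. Theorem \ref{thm-neg} provides a pair $(Q,q)$ with $Q$ arbitrarily close to $\id$. Take $C=Q^{1/2}$ and $z=Q^{-1/2}q$. Since $Q^{-1/2}$ commutes with the group, $z\in\cD(A^\infty)$. This proves (ii). \qed

\appendix

\section{Proof of Proposition \ref{pro-ex}}\label{sect-ex}

Extend controls by zero outside $(0,T)$, so that $(Lu)(t)(r)=u(t-r)$. The control operator is admissible, and \ref{H1} holds because $e^{tA}=0$ for $t\ge1$. Fix an even real $\theta\in C_c^\infty(-\frac14,\frac14)$, equal to $1$ near $0$, and set
$$
k=\mathrm{p.v.}\,\frac{\theta(r)}{\pi r},\qquad\kappa=k(\cdot-\tfrac12)-k(\cdot+\tfrac12),\qquad Qx=x+\eps(\kappa*x)|_{(0,1)},\qquad q=1.
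$$
The distribution $\kappa$ is real and even, and its Fourier transform is bounded. So $Q$ is self-adjoint, and coercive for small $\eps\in(0,1)$. Take $C=Q^{1/2}$ and $z=Q^{-1/2}q$.

\medskip
\emph{Step 1: the optimality equation.} Let $\rho(t)=\min\{(t-T)_+,1\}$, $a(t)=\min\{(T-t)_+,1\}$, and
$$
W(t,s)=1-|t-s|-\rho(1+\min(t,s))+\rho(\max(t,s)).
$$
For $t>0$, $0<s<T$ and $|t-s|<1$, the number $W(t,s)$ is the measure of the set of $\tau\in(0,T)$ such that $\tau-t$ and $\tau-s$ both lie in $(0,1)$. In particular, it vanishes if $t\ge T$. The equation $(\id+L^*QL)u_T=L^*q$ therefore reads
\be\label{ex-eq}
u_T=\frac{\mathbf 1_{(0,\infty)}}{1+a}\,(a-\eps Ku_T)\quad\text{on }\R,\qquad(Ku)(t)=\int\kappa(t-s)W(t,s)u(s)\,ds.
\ee
Treating $t>s$ and $t<s$ separately, we see that $K$ is a finite linear combination of products of the following operators: multiplication by $\rho$ or $\rho(\cdot+1)$, convolution with $k(\cdot\pm\frac12)$, and convolution with fixed $C_c^\infty$ functions. Here we use that $(1-|r|)k(r\pm\frac12)-\frac12k(r\pm\frac12)$ is smooth.

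\medskip
\emph{Step 2: a space of jumps and logarithms.} Let $\phi_j=\theta\mathbf 1_{(0,\infty)}$ for even $j$, and $\phi_j=\pi^{-1}\theta\log|\cdot|$ for odd $j$. Let $\mathcal X$ be the Banach space of functions
$$
w+\sum_{j\in\mathbb Z}c_j\phi_j(\cdot-j/2),\qquad\text{with norm}\quad\|w\|_{L^\infty(\R)}+\|w'\|_{L^2(\R)}+\sum_j|c_j|<\infty.
$$
The decomposition is unique. Modulo $C_c^\infty$, we have $\phi_0'=\delta_0$, $\phi_1'=k$ and $k*k=-\delta_0$, where $\delta_0$ is the Dirac mass. The last identity holds because $\widehat k(\omega)+i\operatorname{sign}\omega$ decays rapidly. So $k*\phi_0-\phi_1$ and $k*\phi_1+\phi_0$ belong to $C_c^\infty$. Moreover, since $k$ is odd and $\widehat k$ is bounded,
$$
\|k*w\|_{L^\infty}+\|(k*w)'\|_{L^2}\le c\|w'\|_{L^2}.
$$
Convolution with $k(\cdot\mp\frac12)$ is therefore bounded on $\mathcal X$, and it moves the coefficient $c_j$, up to sign, to the index $j\pm1$.

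Convolution with a $C_c^\infty$ function is bounded on $\mathcal X$ and produces no singular term. Multiplication by a bounded Lipschitz function $g$ with $g'\in L^2$ is bounded, and it multiplies $c_j$ by $g(j/2)$. Multiplication by $\mathbf 1_{(0,\infty)}$ is bounded, because no logarithm sits at $0$, and it leaves $c_j$ unchanged for $j\ge1$.

For the operators in \eqref{ex-eq}, these bounds are independent of $T$. For small $\eps$, independent of $T$, the Neumann series for \eqref{ex-eq} thus converges in $\mathcal X$ as well as in $L^2$. Hence $u_T\in\mathcal X$. For $T\ge1$, its coefficient $c_0$ equals $\frac12+O(\eps)$, which is nonzero.

\medskip
\emph{Step 3: no coefficient vanishes before $T$.} We have $c_j=0$ for $j>2T$. For $1\le j\le2T$, equation \eqref{ex-eq} gives
$$
(1+a(j/2))c_j=\eps(\pm W_jc_{j-1}\pm W_{j+1}c_{j+1}),\qquad W_j=\min\{\tfrac12,(T-j/2)_+\}.
$$
Downward induction shows that $|c_{j+1}|\le|c_j|$ for all $j\ge0$. It follows that $3|c_j|\ge\eps W_j|c_{j-1}|$, and so $c_j\ne0$ for $0\le j<2T$. Taking $j=2t_*$, which is odd, gives the stated expansion with $\gamma=c_j/\pi$. The last assertion follows because $\|\log t\|_{L^p(0,b)}\sim p/e$ as $p\to\infty$, for every $b\in(0,1)$. \qed

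\end{document}
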